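# Online Set Cover with Happiness Costs in Random Order

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Algorithms, Competitive Analysis, Online Set Cover, Happiness Cost, Random Order, Secret Sharing.

**Abstract:** In Online Set Cover with Happiness Costs, a client requests up to $k$ elements, and a penalty is due unless one purchased subset contains them all. We ask what happens when the elements of all clients arrive one by one, in uniformly random order. Let $N$ bound the numbers of elements and subsets. Without happiness costs, random order is known to improve the competitive ratio from $O(\log^2 N)$ to $O(\log N)$. With happiness costs, we give a polynomial-time randomized algorithm with ratio
$$O\big(\min\{\log^2 N,\ \log N\log(2k)+\sqrt{k\log N}\}\big).$$
Unless $NP\subseteq BPP$, every polynomial-time algorithm has ratio at least a constant times this expression, for infinitely many $N$ and all $k\le N$. Under this assumption, requests of about $\log^3 N$ elements therefore cancel the benefit of random order, and asymptotically smaller ones do not. The lower bound shares a secret among the elements of each request, which lets the adversary control when information is released. The restriction on running time is necessary: for $k=\lceil\log^3 N\rceil$, unlimited computation achieves ratio $O(\log^{3/2}N)$.

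## 1 INTRODUCTION

In the *Online Set Cover* problem (OSC), elements of a universe of size $n$ arrive over time, and each must be covered on arrival by purchasing from a collection of $m$ subsets. In adversarial order, the ratio $O(\log m\log n)$ is achievable (Alon et al., 2009). It is optimal in polynomial time unless $NP\subseteq BPP$ (Korman, 2005). In uniformly random order, the ratio drops to $O(\log(mn))$ (Gupta et al., 2021).

(Markarian, 2021) extended OSC to clients who prefer to deal with a single provider.

**Definition 1.** *(Online Set Cover with Happiness Costs or OSC-HC (Markarian, 2021)) A universe of $n$ elements is covered by $m$ known subsets, with costs $c_S\ge0$. Pairwise disjoint requests arrive online. A request $R$ consists of at most $k$ elements and has a happiness cost $h_R\ge0$. Its elements must be covered by purchased subsets, and $h_R$ is charged unless a single purchased subset contains $R$. The objective is the sum of the purchases and the charges.*

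That paper observes that, without happiness costs, a request could just as well be presented element by element. We present requests in this way while keeping their happiness costs. This describes clients whose needs emerge gradually, interleaved with those of other clients. Does random order still make the problem as easy as its offline version?

**Definition 2.** *(Random-Order OSC-HC or RO-HC) The algorithm knows the set system and $k$. An adversary fixes requests as in Definition 1. The requested elements arrive one at a time in uniformly random order, each with the name and happiness cost of its request. After every step:*

- *all arrived elements must be covered;*
- *for each request whose happiness cost has not been paid, some purchased subset must contain all its arrived elements. This subset may change from step to step.*

*Purchases and payments are irrevocable.*

Both problems have the same offline optimum, $Opt$. An algorithm for RO-HC is *$\rho$-competitive* if its expected cost, over the order and its own coins, is at most $\rho\cdot Opt$ on every instance. If all happiness costs are zero, RO-HC is random-order OSC, whatever $k$ is. Any dependence on $k$ is thus caused by happiness alone. We assume $m,n\ge2$ and $k\le n$.

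**Results & Techniques.** For instances with $m,n\le N$, define
$$f(N,k)=\min\big\{\ln^2N,\ \ln N\ln(2k)+\sqrt{k\ln N}\big\}.$$
We prove the following.

- There is a polynomial-time $O(f(N,k))$-competitive algorithm (Theorem 1).
- Unless $NP\subseteq BPP$, every polynomial-time algorithm has ratio $\Omega(f(N,k))$, for infinitely many $N$ and all $k\le N$ (Theorem 2).
- With unlimited computation, the ratio $O(\log N\log(k\log N)+k^{1/4}\log^{3/4}N)$ is achievable (Theorem 3).

The function $f$ has three regimes.

| Request size $k$ | Order of $f(N,k)$ |
|---|---|
| up to $\log N(\log\log N)^2$ | $\log N\log(2k)$ |
| from there to $\log^3N$ | $\sqrt{k\log N}$ |
| above $\log^3N$ | $\log^2N$ |

Although the elements arrive in random order, the constraints they create do not, since the constraint of a request tightens as it grows. The upper bound measures how quickly the distribution of constraints can drift. The lower bound builds requests whose effect stays statistically hidden until a chosen number of their elements have arrived.

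**Outline.** Section 2 reviews earlier work. Section 3 gives a covering formulation and bounds its drift. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bound, Section 7 treats unlimited computation, and Section 8 lists open questions.

## 2 RELATED WORK

(Markarian, 2021) studied OSC-HC in adversarial order and stated a randomized ratio of $O(\log d\log n)$, where $d\le m$ is the maximum number of subsets containing an element. Adversarial-order methods also give $O(\log m\log n)$ for RO-HC. We know of no better earlier bound for growing $k$, and of no earlier superlogarithmic lower bound.

(Gupta et al., 2021) introduced the LearnOrCover algorithm for random-order OSC. The method was developed further in (Gupta et al., 2024; Gupta et al., 2025). Our learners are variants of LearnOrCover, and we use its logarithmic potential. Its analysis assumes that the next constraint is uniform among the remaining ones, which fails here.

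(Hebbar et al., 2026), building on (Gupta et al., 2024), studied OSC with an advance sample of the input. They combine a random-order algorithm on the sample, a mildly boosted fractional solution, and cheapest-subset backups. We borrow this combination, with a sample that is drawn online.

(Gupta et al., 2021) proved an $\Omega(\log b\log s)$ computational lower bound when $b$ batches of size $s$ arrive in random order. (Grandoni et al., 2026) studied batched random order for metric facility location. In that model, the adversary keeps each batch together. In RO-HC it has no influence on the order.

Our lower bound uses the tree construction of (Korman, 2005), and adds a mechanism that releases its levels one after another. This mechanism is in the spirit of visual cryptography (Naor and Shamir, 1994) and bounded indistinguishability (Bogdanov et al., 2016), where a secret is recovered by a very simple function of its shares.

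For adversarial order, (Doron-Arad and Naor, 2026; Levin, 2026) gave lower bounds against randomized algorithms with unlimited computation. The latter is within a $\log\log N$ factor of Korman's bound. Theorem 3 shows that no such strengthening of Theorem 2 exists.

## 3 COVERING FORMULATION & DRIFT

An *option* is the purchase of a subset or the payment of a happiness cost. Suppose an element of $R$ arrives, and let $A$ be the part of $R$ seen so far, including this element. We then say that the *demand* $(R,A)$ occurs. It is *satisfied* by the payment of $h_R$ or by any subset containing $A$.

The *price* $\kappa(R,A)$ of a demand is the cost of its cheapest satisfying option. Demands of price zero are satisfied at once and otherwise ignored. Subsets of cost zero satisfy no other demands, so they can be ignored when handling those.

A *fractional solution* assigns nonnegative values to options so that the options satisfying each demand have total value at least 1. Let $lp$ be the minimum cost of a fractional solution for the demands so far. Each of these demands has price at most $lp$, and $lp\le Opt$.

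We use two known algorithms.

**Fact 1.** *(Buchbinder and Naor, 2009; Gupta and Nagarajan, 2014) If each demand has at most $d$ satisfying options, a deterministic polynomial-time online algorithm maintains a nondecreasing fractional solution of cost $O(\log(2d))\cdot lp$. Here $d\le m+1$.*

**Fact 2.** *(Gupta et al., 2021) Random-order OSC with arbitrary subset costs has a polynomial-time $O(\log(mn))$-competitive randomized algorithm.*

In all analyses, we generate the order by giving the requested elements independent uniform arrival times in $[0,1]$. The demand $(R,A)$ then occurs at time $\tau$ with density
$$\varphi_{R,A}(\tau)=|A|\,\tau^{|A|-1}(1-\tau)^{|R|-|A|}.$$
A *rate function* is a function of the form
$$G(\tau)=1+\sum_{(R,A)}g(R,A)\,\varphi_{R,A}(\tau),\qquad 0\le g(R,A)\le1 .$$
Since $\sum_A\varphi_{R,A}=|R|$, we have $1\le G\le n+1$. Put $\Lambda=\ln(n+1)$. The next lemma bounds the growth of all rate functions at once.

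**Lemma 1.** *There is a function $\gamma\ge0$ on $(0,1)$, depending only on $n$ and $k$, such that every rate function satisfies $G'\le\gamma G$. Moreover, $\tau\gamma(\tau)$ is nondecreasing, and*
$$W:=\int_0^1\gamma(\tau)\,d\tau=O\big(\Lambda\ln(2k)+\sqrt{k\Lambda}\big).$$

*Proof.* For each element $v$ of each request $R$, let $B_v$ contain each element of $R\setminus\{v\}$ independently with probability $\tau$. Put $g_v=g(R,B_v\cup\{v\})$ and $Y_v=|B_v|-\mathbb E|B_v|$. Then $G=1+\sum_v\mathbb E g_v$, and differentiation gives
$$\frac{G'}{G}=\frac{y}{\tau(1-\tau)},\qquad\text{where } y=\frac1G\sum_v\mathbb E[g_vY_v].$$
Clearly $y\le k$ and $y\le nk\tau$.

The number $y$ is a weighted average of values of the $Y_v$ and of $0$, the last with weight $1/G$. For $\theta>0$, Jensen's inequality therefore gives $e^{\theta y}\le1+\sum_v\mathbb Ee^{\theta Y_v}$. Counting either the elements of $R\setminus\{v\}$ in $B_v$ or those outside it, we have the binomial estimates
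$$\ln\mathbb Ee^{\theta Y_v}\le k\tau(e^\theta-1-\theta),\qquad \ln\mathbb Ee^{\theta Y_v}\le k(1-\tau)\theta^2/2 .$$
The second yields $y\le\sqrt{2k(1-\tau)\Lambda}$, after optimizing $\theta$. The first yields
$$y\le D(\tau):=\min\Big\{nk\tau,\ k,\ \inf_{\theta>0}\frac{\Lambda+k\tau(e^\theta-1-\theta)}{\theta}\Big\}.$$
Using $D$ for $\tau\le1/2$ and the other bound for $\tau>1/2$, we may take
$$\gamma(\tau)=\frac{2D(\tau)}{\tau}+\sqrt{\frac{8k\Lambda}{1-\tau}} .$$
As $D$ is nondecreasing, so is $\tau\gamma(\tau)$. The second summand has integral $O(\sqrt{k\Lambda})$. We split the integral of $D(\tau)/\tau$ into three ranges.

- The range $\tau\le1/(nk)$ contributes at most 1.
- For $\tau\ge\Lambda/(ek)$, take $\theta=\sqrt{\Lambda/(k\tau)}\le\sqrt e$. Then $e^\theta-1-\theta\le\theta^2$, so $D\le2\sqrt{k\tau\Lambda}$. This range contributes at most $4\sqrt{k\Lambda}$.
- For the remaining $\tau$, take $\theta=\ln(\Lambda/(k\tau))\in(1,2\Lambda)$. Then $D\le\min\{k,2\Lambda/\theta\}$ and $d\tau/\tau=-d\theta$. This range contributes at most $\int_0^{2\Lambda}\min\{k,2\Lambda/\theta\}\,d\theta=2\Lambda(1+\ln k)$. □

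## 4 ONLINE ALGORITHM

The demands of one request are strongly dependent, so we learn from at most one of them. When a request first appears, it independently receives a uniform *color* in $\{0,1\}$ and a uniform *index* in $\{1,\dots,k\}$. The demand $(R,A)$ is a *training demand* if $|A|$ equals the index of $R$.

For each color $i$ and each $\beta\in\{2^z:z\in\mathbb Z\}$, there is a *learner* $(i,\beta)$, which receives the training demands of color $i$. It keeps weights $w_S$, initially 1, and a family $F$ of recommended subsets, initially empty. Write $p_S=w_S/\sum_{S'}w_{S'}$. For this learner, a demand $(R,A)$ is currently:

- *acceptable* if the learner has not stopped, $\kappa(R,A)\le\beta$, and no member of $F$ contains $A$;
- *light* if $\sum_{S\supseteq A}p_S/c_S<1/(2\beta)$, and *heavy* otherwise.

Finally, every option $o$ receives an independent exponential threshold $t_o$ of mean 1.

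**Algorithm 1: Online Algorithm for RO-HC.**

> When an element arrives and creates the demand $(R,A)$, where $R$ has color $i$:
>
> 1. Pass the element to the algorithm of Fact 2, and buy what it buys.
> 2. Update the fractional solution $x$ of Fact 1. Buy every option $o$ with $x_o\ln(2k)\ge t_o$.
> 3. Let $\beta$ be the least power of two with $\beta\ge lp$. Buy the family $F$ of learner $(1-i,\beta)$.
> 4. If the demand is still unsatisfied, buy its cheapest option.
> 5. If it is a training demand, every learner of color $i$ runs *Learn*$(R,A)$.
>
> *Learn*$(R,A)$, with $\kappa=\kappa(R,A)$:
>
> i. If the demand is not acceptable, return. Otherwise it is *accepted*.
>
> ii. Add each $S$ to $F$ independently with probability $\min\{1,\kappa p_S/c_S\}$.
>
> iii. If the demand is light, multiply $w_S$ by $1+\kappa/c_S$ for all $S\supseteq A$.
>
> iv. Stop permanently if the total price of the accepted light demands exceeds $6\beta\ln(2m)$.

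**Feasibility.** Step 1 covers the new element, and Step 4 guarantees that the new demand is satisfied. A learner need only be created when Step 3 first refers to it, by replaying the earlier training demands. At most $n$ learners are created, so the running time is polynomial. In the analysis we regard all learners as running from the start.

## 5 COMPETITIVE ANALYSIS

We first show that the learner used in Step 3 is still running.

**Lemma 2.** *As long as $lp\le\beta$, learner $(i,\beta)$ has not stopped.*

*Proof.* Let $K$ be the total price of the light demands it has accepted. A light demand of price $\kappa$ multiplies $\sum_Sw_S$ by at most $1+\kappa/(2\beta)$. Hence a fractional solution $x^*$ of cost at most $\beta$ satisfies
$$\sum_Sc_Sx^*_S\ln w_S\le\beta\ln m+K/2 .$$
For $S\supseteq A$ we have $\kappa\le c_S$, so $\ln(1+\kappa/c_S)\ge(\kappa/c_S)\ln2$. An accepted light demand $(R,A)$ thus raises the left side by at least $\kappa(1-x^*_R)\ln2\ge(\kappa-h_Rx_R^*)\ln 2$, where $x_R^*$ is the value of the payment option of $R$.

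Each request supplies at most one training demand, so the left side is at least $(K-\beta)\ln2$. It follows that $K\le\beta\ln(2m)/(\ln2-1/2)<6\beta\ln(2m)$. □

Let $K_{i,\beta}$ be the total price of all demands that learner $(i,\beta)$ ever accepts.

**Lemma 3.** *We have $\mathbb EK_{i,\beta}=O(\beta(\log(mn)+W))$. The expected cost of the learner's final family is at most $\mathbb EK_{i,\beta}$.*

*Proof.* Step ii has expected cost at most $\kappa$, which proves the second claim. By Step iv, light demands contribute at most $6\beta\ln(2m)+\beta$ to $K_{i,\beta}$. It remains to bound the heavy ones.

Condition on what the learner has received and done before time $\tau$. Requests behave independently, and each sends it at most one demand, with total probability at most $1/2$. A request that has sent nothing yet therefore sends $(R,A)$ at a rate between $\varphi_{R,A}/(2k)$ and $\varphi_{R,A}/k$.

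Let $U$ be the set of currently acceptable demands of such requests, and put
$$G=1+\sum_{(R,A)\in U}\frac{\kappa(R,A)}\beta\,\varphi_{R,A}(\tau).$$
Let $H$ be the part of this sum that comes from heavy demands. The price of accepted heavy demands accrues at expected rate at most $\beta H/k$.

The set $U$ only shrinks, and while it is unchanged $G$ is a rate function. Since $0\le\ln G\le\Lambda$, Lemma 1 shows that the downward jumps of $\ln G$ total at most $\Lambda+W$.

Suppose a demand of price $\kappa$, light or heavy, is accepted. Step ii removes each heavy member of $U$ with probability at least $1-e^{-\kappa/(2\beta)}\ge\kappa/(4\beta)$. The expected fall of $\ln G$ is then at least $(\kappa/\beta)H/(4G)$. Summing over $U$, the jumps lower $\ln G$ at expected rate at least
$$\frac{G-1}{2k}\cdot\frac H{4G}\ge\frac{H-1}{8k},$$
where we used $H\le G$. Therefore $\mathbb E\int_0^1(\beta H/k)\,d\tau\le\beta(1+8\Lambda+8W)$. □

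Next we charge Step 4 to the learners. Sums over $\beta$ range over the powers of two below $2\,Opt$, which include all values used in Step 3.

**Lemma 4.** *The expected cost of Step 4 is at most $\sum_{i,\beta}\mathbb EK_{i,\beta}$.*

*Proof.* Imagine running learner $(i,\beta)$ with the training demand of $R$ withheld. Let $Z^{i,\beta}_{R,j}$ be the price of the $j$-th demand of $R$ if it is acceptable in this run when it occurs, and 0 otherwise.

This variable is independent of the color and index of $R$. The imagined run agrees with the real one until $R$ sends the learner a demand. Hence
$$\mathbb EK_{i,\beta}=\frac1{2k}\sum_{R,j}\mathbb EZ^{i,\beta}_{R,j}.\tag{1}$$

Suppose Step 4 pays for the $j$-th demand of $R$. By Lemma 2, this demand is acceptable to the learner used in Step 3. That learner has the opposite color and receives nothing from $R$. The payment is therefore at most $\sum_{i,\beta}Z^{i,\beta}_{R,j}$.

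In addition, Step 2 must have failed to satisfy the demand. Given all randomness other than the thresholds, this has probability at most $e^{-\ln(2k)}=1/(2k)$. Summing over $R$ and $j$ and applying (1) proves the lemma. □

Step 1 costs $O(\log(mn))\cdot Opt$ in expectation, and Step 2 costs $O(\log m\log(2k))\cdot Opt$. Since $\sum\beta\le4\,Opt$, Lemmas 3 and 4 bound Steps 3 and 4 by $O(\log(mn)+W)\cdot Opt$.

Alternatively, we can omit the learners and replace $\ln(2k)$ by $\ln(2n)$ in Step 2. Step 4 then costs at most $n\cdot Opt/(2n)$ in expectation, and the ratio is $O(\log m\log n)$. Choosing the better variant from $m$, $n$ and $k$ gives our first theorem.

**Theorem 1.** *RO-HC has a polynomial-time randomized algorithm with competitive ratio*
$$O\big(\min\{\log m\log n,\ \log(mn)\log(2k)+\sqrt{k\log n}\}\big).$$

## 6 LOWER BOUND

We reduce from the following gap problem.

**Fact 3.** *(Raz and Safra, 1997; Dinur and Steurer, 2014) For some constant $c_0>0$, the following is NP-hard. Given an unweighted set cover instance with at most $\nu$ elements and at most $\nu$ sets, and an integer $\sigma\ge1$, distinguish the case that some cover has at most $\sigma$ sets from the case that every cover has more than $c_0\sigma\ln\nu$ sets.*

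Fix such a *base instance* with $\nu$ large, and put $r=\lceil100\ln\nu\rceil$. We will make an online algorithm solve it in $P$ successive rounds, while the optimum pays for one solution.

**Real and Fake Requests.** For positive integers $g$ and $\Delta$, put
$$q=16^{-1/\Delta},\qquad\pi=16^{-g}/2,\qquad Q=r/\pi .$$
A *real* request draws a *core* $T\subseteq\{1,\dots,Q\}$, which contains each index independently with probability $\pi$. A *fake* request draws $T$ in the same way, conditioned on $T\neq\emptyset$. Given $T$, each element of the request gets an independent *share*. This is a set that contains $T$, and contains every other index independently with probability $q$.

The indices will correspond to free subsets. A fake request can thus always be served for free, whereas a real one occasionally cannot.

**Lemma 5.**

*(a) For at most $g\Delta$ shares, the Kullback–Leibler divergence of their fake law from their real law is at most $4e^{-3r/2}$.*

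*(b) In a real request, any given $(g+1)\Delta$ shares have empty intersection with probability at least $e^{-5r/4}$.*

*(c) For both kinds of request, $\mathbb E\,4^{|T|}\le2e^{3r}$.*

*Proof.* Let $\delta=(1-\pi)^Q\le1/2$ be the probability that a real core is empty.

(a) Discarding shares cannot increase the divergence, so consider exactly $g\Delta$ shares. Let $\mu$ be their real law, $\mu_1$ their fake law, and $\mu_0$ their law given $T=\emptyset$. Then $\mu=\delta\mu_0+(1-\delta)\mu_1$, so
$$\mathrm{KL}(\mu_1\|\mu)\le\chi^2(\mu_1\|\mu)=\frac{\delta^2}{(1-\delta)^2}\,\chi^2(\mu_0\|\mu)\le4\delta^2\sum_\omega\frac{\mu_0(\omega)^2}{\mu(\omega)} .$$
Both $\mu$ and $\mu_0$ are products over the indices. Under $\mu_0$, an index lies in all the shares with probability $y=q^{g\Delta}=2\pi$. Under $\mu$ this probability is $\pi+z$, where $z=(1-\pi)y\ge\pi$. Every other pattern of the index is $1-\pi$ times as likely under $\mu$ as under $\mu_0$. Hence each index contributes to $\delta^2\sum\mu_0^2/\mu$ the factor
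$$(1-\pi)^2\Big(\frac{y^2}{\pi+z}+\frac{1-y}{1-\pi}\Big)=1-\pi-\frac{\pi z}{\pi+z}\le1-\frac{3\pi}2 .$$
The product of the $Q$ factors is at most $e^{-3r/2}$.

(b) An index lies in all these shares with probability at most $\pi+16^{-g-1}=9\pi/8$. Since $\pi\le1/32$, we have $(1-9\pi/8)^Q\ge e^{-5r/4}$.

(c) For a real request the expectation is $(1+3\pi)^Q\le e^{3r}$. The conditioning at most doubles it. □

We will issue about $e^{1.4r}$ independent copies of each request. Since $5/4<1.4<3/2$, this is too few for early shares to reveal whether they are real, yet enough for some real copy to lose all its free subsets later.

**Release Times.** A *schedule* of length $P$ consists of times $0=\tau_0<\tau_1<\dots<\tau_P\le1$ and positive integers $s_i\le k$, $g_i\le3\ln\nu$ and $\Delta_i$ such that, for $1\le i\le P$,
$$\Pr[\mathrm{Bin}(s_i,\tau_{i-1})>g_i\Delta_i]\le e^{-2r},\tag{2}$$
$$\Pr[\mathrm{Bin}(s_i,\tau_i)\ge(g_i+1)\Delta_i]\ge e^{-r/8}.\tag{3}$$

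**Lemma 6.** *For $k\ge16$ there is a schedule with $1\le P\le\ln\nu$, $s_i=O(\ln^3\nu)$, and*
$$P=\Omega\big(\min\{\ln\nu,\ \ln k+\sqrt{k/\ln\nu}\}\big).$$

*Proof.* We give two schedules.

The first has $P=\lfloor\log_{16}\min\{k,\ln\nu\}\rfloor$. For $i\ge1$, put $s_i=16^i$, $g_i=s_i-1$, $\Delta_i=1$ and $\tau_i=e^{-r/(8s_i)}$. The two probabilities are $\tau_{i-1}^{s_i}\le e^{-2r}$ and $\tau_i^{s_i}=e^{-r/8}$.

The second has $P=\lfloor\min\{\ln\nu,\sqrt{k/(9r)}\}\rfloor$, provided this is positive. Put $\Delta_i=\Delta=3Pr$, $s_i=3P\Delta$, $g_i=3i-2$ and $\tau_i=i/P$. The two binomial means are $(3i-3)\Delta$ and $3i\Delta$. By Hoeffding's inequality, a deviation of $\Delta$ in a given direction has probability at most $e^{-2\Delta^2/s_i}=e^{-2r}$. This gives (2) and (3).

Take the longer schedule. For $k\le\ln\nu$, the first already has the claimed length. For larger $k$, use $\ln k\le\ln\ln\nu+2\sqrt{k/\ln\nu}$. □

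**The Instance.** Choose a uniform secret $b\in\{0,1\}^P$. A *label* of *level* $i\in\{1,\dots,P\}$ is a pair $(u,a)$, where $u\in\{0,1\}^i$ and $a$ is a base element. There are at most $2\nu^2$ labels.

- *Requests.* Each label $(u,a)$ of level $i$ has $\lceil e^{1.4r}\rceil$ independent requests. Each consists of $s_i$ new elements carrying this label, with shares drawn using $g_i$ and $\Delta_i$. These requests are real if $u$ is a prefix of $b$, and fake otherwise. Every happiness cost is $\nu^2$.
- *Decoys.* Since the set system is public, we hide each requested element at a uniform position in its own *pool* of $M=\lceil e^{12r}\rceil$ elements. The other members of the pool have the same label and are never requested. Their shares are drawn independently with an empty core.
- *Free subsets.* For each level $i$ and index $j$, a subset of cost 0 consists of the elements of level $i$ whose share contains $j$.
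- *Main subsets.* For each $\ell\in\{0,1\}^P$ and each base set $Y$, a subset $(\ell,Y)$ of cost 1 consists of the elements whose label $(u,a)$ has $u$ a prefix of $\ell$ and $a\in Y$.

There are at most $\nu^2$ main subsets, $O(\nu^2e^{1.4r})$ requests, and at most $e^{1.5r}$ requested elements. Each level has at most $2r\cdot16^{3\ln\nu}$ free subsets. Thus $m,n\le N:=\nu^{1401}$ for large $\nu$.

If the base instance has a cover of size at most $\sigma$, then $Opt\le\sigma$. Indeed, buy all free subsets and the subsets $(b,Y)$ for $Y$ in the cover. Every fake request lies in a free subset, and every real request lies in a purchased main subset.

The *view at time $\tau$* consists of the set system and all arrivals up to $\tau$.

**Lemma 7.** *For two secrets that agree in their first $i-1$ bits, the views at time $\tau_{i-1}$ have total variation distance $O(\nu^{-4})$.*

*Proof.* Fix the secret. We modify the view twice.

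First, replace the pool of every requested element that has not arrived by $M$ independent decoys. Condition on the cores and arrival times, so that the pools are independent. A share $Z$ with core $T$ has density $\mathbf 1[T\subseteq Z]\,q^{-|T|}$ with respect to a decoy share. The density of its pool with respect to an all-decoy pool is an average of $M$ independent such terms. This average has mean 1 and variance at most $16^{|T|}/M$.

Replacing one pool therefore changes the law by at most $4^{|T|}/\sqrt M$ in total variation. By Lemma 5(c), the total change is at most $e^{1.5r}\cdot2e^{3r}\cdot e^{-6r}$. The modified view can be generated, without the secret, from the arrival times and the shares of the arrived elements.

Second, make all requests of level at least $i$ real. By (2), except with probability $e^{1.5r}e^{-2r}$, each request of each level $l\ge i$ has at most $g_l\Delta_l$ arrived elements. Fix arrival times with this property. By Lemma 5(a) and independence, the divergence of the old law of the arrived shares from the new one is
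$$O(\nu^2e^{1.4r}e^{-1.5r})=O(\nu^{-8}).$$
Pinsker's inequality bounds their total variation distance by $O(\nu^{-4})$.

After both changes, the law depends only on the first $i-1$ bits of the secret. □

**Lemma 8.** *With probability $1-o(1)$, the following holds for every level $i$ and every base element $a$. At time $\tau_i$, some request with label $(b_1\cdots b_i,a)$ has an arrived part that lies in no free subset.*

*Proof.* By (3) and Lemma 5(b), each request with this label has the property with probability at least $e^{-11r/8}$, independently of the others. All of them fail with probability at most $\exp(-e^{r/40})\le\exp(-\nu^{2})$. Take a union bound over at most $P\nu$ labels. □

**Extracting a Cover.** Suppose that the base instance has a cover of size at most $\sigma$, and run a $\rho$-competitive algorithm on our instance. If it ever pays a happiness cost, we regard it as buying all main subsets instead, which costs no more.

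Let $F_i$ be the family of main subsets it owns at time $\tau_i$. Let $X_i$ count the members $(\ell,Y)$ of $F_i$ for which $\ell$ agrees with $b$ in the first $i$ bits. On the event of Lemma 8, the sets $Y$ of these members cover the base instance, for every $i$.

For $i\ge2$, split the members counted by $X_{i-1}$ according to whether $\ell_i=b_i$. Apply Lemma 7 to each pair of secrets that differ only in bit $i$. Since there are at most $\nu^2$ main subsets, the expected sizes of the two parts differ by $O(\nu^{-2})$. Hence
$$\mathbb EX_i\le\tfrac12\,\mathbb EX_{i-1}+\mathbb E|F_i\setminus F_{i-1}|+O(\nu^{-2}).$$
Also $X_1\le|F_1|$. Summing gives
$$\sum_{i=1}^P\mathbb EX_i\le2\,\mathbb E|F_P|+o(1)\le3\rho\sigma .$$
By Markov's inequality, with probability at least $1/2-o(1)$ we obtain a base cover of size at most $6\rho\sigma/P$.

Lemma 6 gives $f(N,k)=O(P\ln\nu)$. So if $\rho\le c\,f(N,k)$ for a small absolute constant $c$, this cover has size at most $c_0\sigma\ln\nu$. For $k<16$ we have $f(N,k)=O(\ln\nu)$. We then get the same conclusion by running the algorithm on the base instance itself, with singleton requests and zero happiness costs.

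Now suppose that the algorithm runs in polynomial time, and that for every large $N$ it has ratio at most $c\,f(N,k)$ for some $k\le N$. Try every $k\le N$, and accept only if a base cover of size at most $c_0\sigma\ln\nu$ is found. All the distributions involved can be sampled in polynomial time with negligible error. This solves the problem of Fact 3 in randomized polynomial time with one-sided error. We have proved the following.

**Theorem 2.** *There is a constant $c>0$ such that, unless $NP\subseteq BPP$, every polynomial-time randomized algorithm for RO-HC has the following property. For infinitely many $N$ and every $k\le N$, its competitive ratio on instances with $m,n\le N$ and requests of size at most $k$ exceeds $c\,f(N,k)$.*

## 7 UNLIMITED COMPUTATION

We now replace the learners by occasional exact optimization. Let $m,n\le N$ with $N\ge3$, and put
$$\lambda=1+\sqrt{W/\ln N},\qquad J=1+\Big\lceil\frac{W+3\ln n}\lambda\Big\rceil,\qquad\Gamma=C'e^\lambda k\ln^2N,$$
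where $C'$ is a large constant.

The algorithm keeps a *reference solution*, initially empty, and a counter, initially zero. Let $\beta$ now be the least power of two that is at least the integral optimum for the demands so far. When the reference solution does not satisfy a new demand, the price of this demand is added to the counter. If the counter then exceeds $\Gamma\beta$, the algorithm *refreshes*: it buys an optimal solution for all demands so far, makes this the reference solution, and resets the counter.

This rule replaces Steps 3 and 5 of Algorithm 1. In Step 2 we use $\ln(\Gamma J)$ in place of $\ln(2k)$.

**Lemma 9.** *For each $\beta$, the expected number of refreshes made with this value is $O(J)$.*

*Proof.* Let $\tilde\gamma(\tau)=\gamma(\tau)+1/\tau$. Divide $[e^{-\lambda}n^{-3},1]$ into $J$ *windows* over which $\tilde\gamma$ has equal integrals. Each integral is at most $\lambda$. The first window ends by time $n^{-3}$, so nothing arrives before its end except with probability $n^{-2}$.

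Let $G$ be a rate function. Since $G'\le\gamma G$ and $\tau\tilde\gamma(\tau)$ is nondecreasing, for $\tau<\tau'$ we have
$$\frac{G(\tau')}{\tilde\gamma(\tau')}\le\frac{G(\tau)}{\tilde\gamma(\tau)}\exp\int_\tau^{\tau'}\tilde\gamma .$$
Taking $\int\tilde\gamma$ as the variable of integration, we obtain for consecutive windows $I,I'$
$$\int_{I'}G\le e^\lambda\int_IG.\tag{4}$$

Fix $a=\beta2^{-t}$ with $0\le t\le\lceil\log_2n\rceil$, and a family $F$ of at most $\beta/a$ options. Let $V_I$ count the demands in window $I$ that have price in $[a,2a)$ and are not satisfied by $F$. This is a sum of independent variables in $[0,k]$, one for each request. Its mean is $\int_I(G-1)$ for a rate function $G$.

Put $\eta=Ck(\beta/a)\ln N$ for a large constant $C$. If $\mathbb EV_I\ge \eta$, then $\Pr[V_I=0]\le e^{-\eta/k}$. Otherwise (4) gives $\mathbb EV_{I'}\le2e^\lambda \eta$, and Chernoff's bound gives $\Pr[V_{I'}\ge12e^\lambda \eta]\le e^{-\eta/k}$. There are at most $N^{2\beta/a}$ families $F$. So, except with probability $1/n$, the implication
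$$V_I=0\ \Longrightarrow\ V_{I'}<12e^\lambda \eta$$
holds for all $a$, all $F$ and all consecutive windows.

Assume that both good events occur, and consider a refresh with value $\beta$ in window $I'$. The new solution satisfies all demands of the preceding window. It has at most $\beta/a$ options of cost at least $a$, and only these can satisfy a demand of price at least $a$. Demands of price below $\beta/n$ have total price at most $\beta$. Hence the demands in $I'$ of price at most $\beta$ that the new solution misses have total price at most
$$\beta+\sum_a2a\cdot12e^\lambda \eta\le\Gamma\beta .$$
There is thus no second refresh with value $\beta$ in this window. The exceptional events have probability $O(1/n)$ and allow at most $n$ refreshes. □

By Lemma 9, the refreshes cost $O(J)\cdot Opt$ in expectation. The counter is at most $(\Gamma+1)\beta$ at a refresh, so the expected total price ever added to it is $O(\Gamma J)\cdot Opt$. Only demands added to the counter can need Step 4. Given the order, each does so with probability at most $1/(\Gamma J)$. The ratio is therefore $O(J+\log N\ln(\Gamma J))$, which is
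$$O\big(\sqrt{W\log N}+\log N\log(k\log N)\big).$$
Substituting the bound on $W$ gives our last theorem.

**Theorem 3.** *With unlimited computation, RO-HC on instances with $m,n\le N$, where $N\ge3$, has a randomized algorithm with competitive ratio*
$$O\big(\log N\log(k\log N)+k^{1/4}\log^{3/4}N\big).$$

## 8 CONCLUDING THOUGHTS

Happiness costs give an adversary some control over time even when it has none over the order of the elements. Assuming $NP\not\subseteq BPP$, Theorems 1 and 2 determine what this costs a polynomial-time algorithm, up to a constant factor, in terms of $N$ and $k$. We have not determined the separate dependence on $m$ and $n$ when they are not polynomially related.

For $k=\lceil\log^3N\rceil$, Theorem 3 gives $O(\log^{3/2}N)$, against the conditional polynomial-time bound $\Omega(\log^2N)$. We do not know whether Theorem 3 is tight.

Finally, our clients change providers at no charge. Charging for each change, or limiting the number of changes, would be a natural next model.

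## REFERENCES

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO 2016*.

Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286.

Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. In *STOC 2014*, pages 624–633.

Doron-Arad, I. and Naor, J. (2026). A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183.

Grandoni, F., Leonardi, S., and Russo, M. (2026). Metric facility location under batched random order. arXiv:2611.04920.

Gupta, A., Kehne, G., and Levin, R. (2021). Random order set cover is as easy as offline. In *FOCS 2021*. arXiv:2111.06842.

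Gupta, A., Kehne, G., and Levin, R. (2024). Set covering with our eyes wide shut. In *SODA 2024*. arXiv:2304.02063.

Gupta, A., Molinaro, M., and Russo, M. (2025). A learning perspective on random-order covering problems. arXiv:2511.07283.

Gupta, A. and Nagarajan, V. (2014). Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4). arXiv:1205.0175.

Hebbar, A., Kumar, R., Levin, R., Naor, J., and Panigrahi, D. (2026). Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889.

Korman, S. (2005). On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science.

Levin, R. (2026). An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610.

Markarian, C. (2021). Online set cover with happiness costs. In *IN4PL 2021*, pages 40–45.

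Naor, M. and Shamir, A. (1994). Visual cryptography. In *EUROCRYPT 1994*, pages 1–12.

Raz, R. and Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC 1997*, pages 475–484.
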